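# A Short Proof of Non-Convex Convergence for LSSCA

Claude

*Autonomous unpublished manuscript*

## Abstract

LSSCA is a differentially private federated method that applies a fixed linear filter to control-corrected noisy gradients. Its main guarantee is an $\mathcal O(T^{-1/2})$ stationarity bound with explicit constants, originally derived from six auxiliary lemmas. We prove the same theorem from one displacement lemma and a standard descent step. The key is a one-line inequality that telescopes across rounds. It shows that, in mean square over the run, the filtered corrections are no larger than the filtered noisy gradients. The argument needs no diagonalization, contraction rate, or solution of a control recursion. Our bound is at most the original one term by term, allows stepsizes four times larger, and holds for every symmetric filter $0\preceq P\preceq I$.

## 1 Introduction

Stochastic controlled averaging (Karimireddy et al., 2020) adds a stored correction to each client's gradient to counter data heterogeneity. DP-SCAFFOLD (Noble et al., 2022) makes the method private by clipping and perturbing the gradients. LSSCA (Anonymous, 2027) further multiplies each corrected direction by

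$$P_q=UU^\top+q(I-UU^\top),\qquad U^\top U=I_r,\quad 0<q\le1 .$$

The main result of that paper is its Theorem 2, stated in more detail as its Theorem 3 and Corollary 1. It bounds the expected squared gradient norm for smooth non-convex objectives when clipping is inactive.

**Motivation: The Controls Need Not Contract.** With a filter, a client's new control depends on its old one. The original proof derives this recursion, shows in an eigenbasis that it contracts at a rate proportional to $q$, and iterates it. The resulting bound, of order $1/q$, then passes through a drift estimate and a four-term decomposition of the server direction. However, the theorem concerns an average over rounds, and the controls affect the model only after filtering. This suggests the question:

*Can the filtered corrections be bounded directly, on average over the run?*

**Our Idea: Telescope in the Norm of the Filter.** Let $a$ be a client's control minus the server's, and let $u$ be the client's normalized model decrement. The new control is $a+u$, and the client's average filtered noisy gradient is $Pa+u$. Write $\|v\|_P^2=v^\top Pv$. Since $P\preceq I$,

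$$\|a+u\|_P^2-\|a\|_P^2=2\langle Pa,u\rangle+\|u\|_P^2\le\|Pa+u\|^2-\|Pa\|^2. \tag{1}$$

Summing over clients and rounds bounds the corrections $Pa$ by the gradients $Pa+u$. This is the only estimate on the controls that the theorem requires.

**Our Contributions.**

- **One lemma for drift and client sampling.** From (1) we bound a client's displacement after $k$ of its $K$ local steps. The cases $k<K$ control the drift, and the case $k=K$ controls the variance of client selection. No control term remains in the descent inequality.
- **The full theorem.** We recover the original statement with its explicit constants, for all local step counts and participation levels. No result of the original paper is used.
- **No factor $1/q$ in the weighted bound.** The proof does not use the smallest eigenvalue of the filter, so it also covers hard projection ($q=0$).

## 2 Related Work

Analyses of controlled averaging usually measure how well the controls track client gradients (Karimireddy et al., 2020; Noble et al., 2022). Huang et al. (2023) express the model and control updates through one increment and study damped, compressed variants. Zhu et al. (2026) refresh the controls in a newly drawn subspace each round and prove a contraction for the tracking error. Tracking arguments can dispense with bounded gradients, but these results concern other algorithms and do not cover a fixed soft filter.

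The closest work is Anonymous (2027), which contains the only earlier proof of the theorem known to us. We keep two of its devices: virtual runs of unselected clients, and the fact that centering the controls reduces their second moment. Our descent step is the polarization argument for local SGD, as in Yu et al. (2019). The identity for sampling without replacement is classical (Cochran, 1977). Inequality (1) is an energy inequality of the kind used for the least-mean-squares filter (Hassibi et al., 1996), where prediction errors are bounded by disturbances in total energy.

**Summary and Gap.** These tools are known. Our contribution is to apply an energy argument to the LSSCA controls in the norm defined by the filter. This reduces the theorem to the analysis of local SGD with bounded gradients.

## 3 The Filtered Federated Learning Framework

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. Fix a symmetric matrix $0\preceq P\preceq I$, stepsizes $\eta_l,\eta_g>0$, and a deterministic $x^0$. If the filter is drawn before training, we condition on it.

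**Client updates.** The controls start at $c_i^0=0$. In round $t$, the server selects a uniformly random set $S_t$ of $S$ clients. Each starts from $\omega_i^{t,0}=x^t$ and takes $K$ steps

$$\omega_i^{t,k+1}=\omega_i^{t,k}-\eta_lP\big(\widehat g_i^{t,k}-c_i^t+c^t\big),\qquad \widehat g_i^{t,k}=g_i^{t,k}+\xi_i^{t,k}. \tag{2}$$

Here $g_i^{t,k}$ averages the gradients of a fresh minibatch of size $b$ at $\omega_i^{t,k}$, each clipped to norm $C$. The noise $\xi_i^{t,k}\sim\mathcal N(0,\tau^2I)$ is independent of that minibatch and of all earlier draws.

**Control update and aggregation.** Put $\eta=K\eta_l\eta_g$ and $u_i^t=(x^t-\omega_i^{t,K})/(K\eta_l)$. Then

$$x^{t+1}=x^t-\frac\eta S\sum_{i\in S_t}u_i^t,\qquad 
c_i^{t+1}=\begin{cases}c_i^t-c^t+u_i^t,&i\in S_t,\\ c_i^t,&i\notin S_t.\end{cases} \tag{3}$$

The server starts from $c^0=0$ and adds $\frac1N\sum_i(c_i^{t+1}-c_i^t)$ in each round, so $c^t=\frac1N\sum_ic_i^t$. LSSCA is the case $P=P_q$ and $\tau=\sigma C/b$, where $\sigma$ is the noise multiplier.

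## 4 Convergence Analysis

The following conditions are contained in Assumptions 3–5 of Anonymous (2027). As in that paper, they also apply to the local runs that unselected clients would have performed.

**Assumption 1 (Smoothness).** *Every $\nabla f_i$ is $\beta$-Lipschitz, and $f\ge f_{\inf}>-\infty$.*

**Assumption 2 (Stochastic gradients).** *Given all earlier draws, the unclipped minibatch gradient has mean $\nabla f_i(\omega_i^{t,k})$ and variance at most $\sigma_l^2$.*

**Assumption 3 (Inactive clipping).** *Almost surely, the per-example gradients at the points $\omega_i^{t,k}$ have norm at most $C$. Thus $g_i^{t,k}$ is the unclipped minibatch gradient, and $\|g_i^{t,k}\|\le C$.*

Let $F_0=f(x^0)-f_{\inf}$, and let $R$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Define

$$G=C+\tau\sqrt{\operatorname{tr}(P^2)/K},\qquad V=\sigma_l^2+\tau^2\operatorname{tr}(P^2),\qquad \rho=\frac{N-S}{S(N-1)},$$

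with $\rho=0$ when $N=1$.

**Theorem 1 (Convergence for any fixed filter).** *Under Assumptions 1–3, if $\eta\le1/(2\beta)$, then for every $T\ge1$,*

$$\mathbb E\|\nabla f(x^R)\|_P^2\le\frac{2F_0}{\eta T}+\beta\eta\Big(4\rho G^2+\frac{2V}{NK}\Big)+2\beta^2\eta_l^2K(K-1)G^2. \tag{4}$$

To state the original theorem, take $P=P_q$ and write $d_q=\operatorname{tr}(P_q)$, $\widetilde d_q=\operatorname{tr}(P_q^2)$, and $a_K=(K-1)(2K-1)/6$. Its constants are

$$\overline{\mathcal E}_{\rm con}=\frac{2C^2+2\tau^2d_q/K}{q},\qquad W_{20}=8\rho\big(C^2+\overline{\mathcal E}_{\rm con}\big)+\frac{4V}{KS},$$

$$Q=\frac{4a_K\big(C^2+\overline{\mathcal E}_{\rm con}\big)+(K-1)\tau^2\widetilde d_q}{K^2\eta_g^2},\qquad L_Q=\beta^2Q .$$

**Corollary 1 (The LSSCA convergence theorem).** *Under Assumptions 1–3, let $P=P_q$, $\eta_g\ge1$, and $\eta\le1/(8\beta)$. Then*

$$q\,\mathbb E\|\nabla f(x^R)\|^2\le\mathbb E\|\nabla f(x^R)\|_{P_q}^2\le\frac{2F_0}{\eta T}+\beta\eta W_{20}+2L_Q\eta^2+4\beta L_Q\eta^3. \tag{5}$$

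*In particular, for $0<h\le1/(8\beta)$ and $\eta_l=h/(K\eta_g\sqrt T)$,*

$$\mathbb E\|\nabla f(x^R)\|_{P_q}^2\le\frac{2F_0/h+\beta hW_{20}}{\sqrt T}+\frac{2L_Qh^2}{T}+\frac{4\beta L_Qh^3}{T^{3/2}}. \tag{6}$$

*Let $C_{\rm nc}$ be the sum of the three numerators in (6). Then $\mathbb E\|\nabla f(x^R)\|^2\le C_{\rm nc}/(q\sqrt T)$, which is at most $\varepsilon$ once $T\ge\max\{1,C_{\rm nc}^2/(q^2\varepsilon^2)\}$.*

Both results are proved in the appendix.

**Effect of the filter.** When $S<N$ or $K>1$, the constant $C_{\rm nc}$ grows like $1/q$ as $q\to0$. In contrast, the right side of (4) can only decrease as $q$ decreases. The remaining cost of filtering is the conversion to the Euclidean norm. With the other parameters fixed, the Euclidean bound is therefore of order $1/q$ instead of $1/q^2$.

## 5 Conclusion

The convergence of LSSCA rests on two facts about its corrections. They sum to zero over clients, and after filtering they are no larger on average than the filtered noisy gradients. The first fact removes them from the mean update, and the second bounds every local displacement. The usual descent argument then gives the original theorem with smaller constants.

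## A Non-Convex Convergence of LSSCA

### A.1 Notation

In each round, let all $N$ clients run (2), one after another, and only then draw $S_t$, independently of everything so far. Since (3) ignores unselected runs, the law of the algorithm is unchanged. All models and controls are square-integrable, being finite affine combinations of the $\widehat g_i^{t,k}$ with bounded coefficients. Together with smoothness, this makes every expectation below finite.

For random vectors $X=(X_i^t)$, define the $L^2$ norm

$$\|X\|_{\rm av}^2=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|X_i^t\|^2 .$$

We omit the index $t$ when possible. Let $a_i=c_i-c$ and $s_i^k=\sum_{j<k}P\widehat g_i^{\,j}$. Then $\sum_ia_i=0$, and summing (2) gives

$$x-\omega_i^k=\eta_l\big(s_i^k-kPa_i\big),\qquad\text{so that}\qquad Pa_i+u_i=s_i^K/K. \tag{7}$$

### A.2 Auxiliary Lemma

**Lemma 1 (Displacement).** *For $0\le k\le K$, we have $\|x-\omega^k\|_{\rm av}\le2\eta_l\sqrt{kK}\,G$. In particular, $\|u\|_{\rm av}\le2G$.*

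*Proof.* The gradients in $s_i^k$ contribute a vector of norm at most $kC$. The noise contributes a centered Gaussian with covariance $k\tau^2P^2$. By the triangle inequality,

$$\|s^k\|_{\rm av}\le kC+\tau\sqrt{k\operatorname{tr}(P^2)}\le\sqrt{kK}\,G. \tag{8}$$

Let $\Phi_t=\sum_i\mathbb E\|c_i^t\|_P^2$. Each $c_i$ is replaced by $a_i+u_i$ with probability $S/N$, independently of the local runs. Also, $\sum_i\|c_i\|_P^2=\sum_i\|a_i\|_P^2+N\|c\|_P^2\ge\sum_i\|a_i\|_P^2$. Using (1) and (7),

$$\frac NS(\Phi_{t+1}-\Phi_t)\le\sum_i\mathbb E\big[\|a_i+u_i\|_P^2-\|a_i\|_P^2\big]\le\sum_i\mathbb E\big[\|s_i^K/K\|^2-\|Pa_i\|^2\big].$$

Sum over $t<T$. Since $\Phi_0=0\le\Phi_T$, we get $\|Pa\|_{\rm av}\le\|s^K\|_{\rm av}/K\le G$. Now (7) and (8) give

$$\|x-\omega^k\|_{\rm av}\le\eta_l\big(\sqrt{kK}+k\big)G\le2\eta_l\sqrt{kK}\,G.\qquad\square$$

### A.3 Proof of Theorem 1

*Proof.* Fix a round, and write $\nabla=\nabla f(x^t)$ and $\bar u=\frac1N\sum_iu_i$.

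**Averaging over client selection.** Given the past and the local runs, $\frac1S\sum_{i\in S_t}u_i$ has mean $\bar u$ and second moment

$$(1-\rho)\|\bar u\|^2+\frac\rho N\sum_i\|u_i\|^2 .$$

Indeed, in both the second moment and this expression, the coefficient of $\langle u_i,u_j\rangle$ is $\frac1{SN}$ for $i=j$ and $\frac{S-1}{SN(N-1)}$ for $i\ne j$. Smoothness and (3) therefore give

$$2\,\mathbb E\langle\nabla,\bar u\rangle\le\frac2\eta\,\mathbb E\big[f(x^t)-f(x^{t+1})\big]+\beta\eta\,\mathbb E\|\bar u\|^2+\frac{\beta\eta\rho}N\sum_i\mathbb E\|u_i\|^2. \tag{9}$$

**One-round descent.** Because $\sum_ia_i=0$, equation (7) gives $\bar u=P(m+e)$, where

$$m=\frac1{NK}\sum_i\sum_{k<K}\nabla f_i(\omega_i^k),\qquad e=\frac1{NK}\sum_i\sum_{k<K}\big(\widehat g_i^k-\nabla f_i(\omega_i^k)\big).$$

Each summand of $e$ is a minibatch error plus independent Gaussian noise, so its image under $P$ has second moment at most $V$. Each has mean zero given the earlier draws. These images are thus orthogonal in $L^2$ to one another and to $\nabla$. Hence $\mathbb E\|Pe\|^2\le V/(NK)$ and $\mathbb E\langle\nabla,Pe\rangle=0$. By polarization and $P^2\preceq P$,

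$$2\,\mathbb E\langle\nabla,\bar u\rangle=\mathbb E\big[\|\nabla\|_P^2+\|m\|_P^2-\|m-\nabla\|_P^2\big],\qquad \mathbb E\|\bar u\|^2\le2\,\mathbb E\|m\|_P^2+\frac{2V}{NK}.$$

Insert both into (9). The terms in $\|m\|_P^2$ can be dropped because $2\beta\eta\le1$. Bounding $\|m-\nabla\|_P^2\le\|m-\nabla\|^2$ by Jensen's inequality and smoothness, we obtain

$$\mathbb E\|\nabla\|_P^2\le\frac2\eta\,\mathbb E\big[f(x^t)-f(x^{t+1})\big]+\frac{2\beta\eta V}{NK}+\frac{\beta\eta\rho}N\sum_i\mathbb E\|u_i\|^2+\frac{\beta^2}{NK}\sum_i\sum_{k<K}\mathbb E\|x-\omega_i^k\|^2 .$$

**Summation.** Averaging over $t<T$ gives

$$\mathbb E\|\nabla f(x^R)\|_P^2\le\frac{2F_0}{\eta T}+\frac{2\beta\eta V}{NK}+\beta\eta\rho\,\|u\|_{\rm av}^2+\frac{\beta^2}K\sum_{k<K}\|x-\omega^k\|_{\rm av}^2 .$$

Lemma 1 and $\sum_{k<K}k=K(K-1)/2$ yield (4). $\square$

### A.4 Rate and Communication Complexity

*Proof of Corollary 1.* Since $\widetilde d_q\le d_q$ and $q\le1$,

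$$G^2\le2C^2+2\tau^2\widetilde d_q/K\le\overline{\mathcal E}_{\rm con}.$$

Moreover, $S\le N$, and $4a_K-K(K-1)=(K-1)(K-2)/3\ge0$ for every integer $K\ge1$. Therefore

$$4\rho G^2+\frac{2V}{NK}\le W_{20},\qquad \eta_l^2K(K-1)G^2\le\frac{4a_K\overline{\mathcal E}_{\rm con}}{K^2\eta_g^2}\,\eta^2\le Q\eta^2 .$$

So (4) implies the second inequality of (5), even without its last term. The first inequality follows from $qI\preceq P_q$. Setting $\eta=h/\sqrt T$ gives (6). Each denominator in (6) is at least $\sqrt T$, which gives the Euclidean rate and the round count. $\square$

### A.5 Scope and Interpretation

**What is removed.** Both proofs use Gaussian second moments, orthogonality of martingale differences, and the sampling identity. These are Lemmas 2–4 of the original, and we verify them where they are used. The saving lies in its Lemmas 5–7, on control stability, local drift, and the server direction. Inequality (1) replaces the control recursion, its eigenbasis estimate, and its geometric iteration. Averaging over client selection first makes the four-term decomposition unnecessary. It also lets one displacement bound handle both drift and sampling variance.

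**Averaged controls.** We bound the filtered corrections on average over the run. The original Lemma 5 bounds the unfiltered controls in every round. That statement is not part of the theorem, and we do not reprove it.

**Partial participation.** The factor $1/(NK)$ in (4) does not mean that unselected clients reduce the noise. The additional noise from partial participation is contained in $\rho G^2$.

**Limits shared with the original.** The guarantee concerns a uniformly sampled iterate, inactive clipping, and a fixed noise scale $\tau$. The privacy accounting of LSSCA is a separate result and plays no role in either convergence proof.
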